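\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dom}{\operatorname{\mathbf{dom}}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{A Short Convergence Proof for Joint Graph Learning\\ in Laplacian Regularized Stratified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Joint Laplacian stratified models estimate a family of related models together with the graph that links them. Cheng, Zhang, Agrawal and Boyd fit them by the monotone accelerated proximal gradient method (MAPG), and prove convergence although the smooth part of the objective has no globally Lipschitz gradient. In this paper, we give a short proof of their theorem, including its general form and its explicit rates. We first blend the smooth part into a large constant outside the initial sublevel set, which makes it globally smooth and preserves that set. A single inequality then shows that the iterates are bounded, that the values converge, and that every limit point is critical. Finally, we obtain the rates from the pointwise Kurdyka--{\L}ojasiewicz (KL) inequality and Bernoulli's inequality. The proof uses no a priori bound on the steps, no limit of subgradients and no uniformized KL lemma.
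\end{abstract}

\section{Introduction}

\paragraph{Joint Laplacian stratified models.}
A stratified model has one parameter $\theta_i\in\reals^n$ for each of the $K$ values of a categorical feature. Laplacian regularization pulls these parameters together along the edges of a weighted graph \cite{TBB21}. Cheng, Zhang, Agrawal and Boyd \cite{CZAB23} treat the weights as unknowns too. They minimize $F=f+g$ over $x=(\Theta,W)$, where $\Theta=[\theta_1\cdots\theta_K]$, the matrix $W\in\reals^{K\times K}$ is symmetric with zero diagonal, and
\begin{equation}\label{eq:model}
\begin{split}
f(\Theta,W)&=\sum_i l_i(\theta_i)+\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2
 +\frac{\lambda_2(1-\eta)}{2}\|W-W_0\|_F^2\\
&\qquad-\lambda_1\log\det(\mu I+\mathcal G(W)),\\
g(\Theta,W)&=\sum_i r(\theta_i)+\lambda_2\eta\|W\|_1+\mathcal I_{W\ge0}.
\end{split}
\end{equation}
Here $l_i$ is a loss, $r$ is a regularizer, $\mathcal G(W)$ is the graph Laplacian, and $W_0$ is a prior guess of the weights. The term $\mathcal I_{W\ge0}$ is $0$ if $W$ is entrywise nonnegative and $+\infty$ otherwise. The parameters satisfy $\lambda_1,\lambda_2\ge0$, $\mu>0$ and $\eta\in[0,1]$.

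Our subject is the main theorem of that paper, the convergence guarantee for MAPG \cite[Theorem 2]{CZAB23}, along with its version for general $f$ and $g$ \cite[Appendix B]{CZAB23}. They appear below as Theorems \ref{thm:joint} and \ref{thm:general}.

\paragraph{Critical points and the KL property.}
We write $\partial F$ for the limiting subdifferential, and call $x$ \emph{critical} if $0\in\partial F(x)$. By definition, $\partial F(x)$ contains every $\xi$ such that $F(u)\ge F(x)+\langle\xi,u-x\rangle+o(\|u-x\|)$ as $u\to x$. So for differentiable $D$ we have Fermat's rule,
\begin{equation}\label{eq:fermat}
x\in\dom F\text{ is a local minimizer of }F+D\quad\Longrightarrow\quad-\nabla D(x)\in\partial F(x).
\end{equation}
We need nothing else about subgradients. The function $F$ has the \emph{KL property} at $x^*$, with desingularizing function $\varphi(t)=\frac Cs t^s$ for $C>0$ and $s\in(0,1]$, if there is an $\epsilon>0$ such that
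\begin{equation}\label{eq:kl}
C\,(F(u)-F(x^*))^{s-1}\dist(0,\partial F(u))\ge1
\end{equation}
whenever $\|u-x^*\|<\epsilon$ and $0<F(u)-F(x^*)<\epsilon$.

\paragraph{Contributions.}
We simplify the proof in three places. First, we remove the lack of global smoothness by a change of $f$ that does not refer to the algorithm. Second, we read off boundedness, convergence of the values and criticality from one inequality. Third, we derive the rates without a uniformization lemma, and the sublinear rate without a split into subcases. The argument also allows $f$ to be defined only on an open set, as is the case in \eqref{eq:model}.

\section{Motivation: Failure of global smoothness}

Take $K=2$ and $n=1$, and write $w=W_{12}$. The Laplacian and log-determinant terms of $f$ are
\[
\tfrac12w(\theta_1-\theta_2)^2-\lambda_1\log\big(\mu(\mu+2w)\big).
\]
The first has an unbounded Hessian, and the second is singular at $w=-\mu/2$. The analysis of MAPG by Li and Lin \cite{LL15} assumes that $\nabla f$ is globally Lipschitz, so it does not apply.

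Both defects lie away from the compact set $S=\{x:F(x)\le F(x_0)\}$, which a descent method never leaves. This observation alone is circular. To prove descent we need smoothness on the segment from the current point to the next one, and the next point is not yet known to be near $S$. Nor will an arbitrary smooth extension of $f$ from a neighborhood of $S$ do, since it may create low values of the objective elsewhere. We need an extension that creates no such values.

\section{Our method}

\paragraph{Flattening the smooth term.}
We replace $f$ by
\[
h=\chi f+(1-\chi)M,
\]
where $\chi$ is a smooth cutoff equal to $1$ near $S$, and $M$ is a constant with $M+\inf g>F(x_0)$. Since $h$ is constant outside a compact set, its gradient is globally Lipschitz. The new objective $H=h+g$ is a pointwise convex combination of $F$ and $M+g$. Both exceed $F(x_0)$ outside $S$, so a step from $S$ that decreases $H$ must land in $S$. The function $h$ appears only in the analysis.

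\paragraph{One inequality.}
A short proximal gradient step from $x\in S$ to $v$ minimizes $H$ plus a penalty lying between $a\|\cdot-x\|^2$ and $b\|\cdot-x\|^2$, for constants $0<a<b$. Hence
\[
H(v)+a\|v-x\|^2\le H(u)+b\|u-x\|^2\qquad\text{for all }u.
\]
The choice $u=x$ gives descent and keeps the iterates in $S$. Letting $x$ approach a limit point $x^*$ shows that $x^*$ minimizes $H+b\|\cdot-x^*\|^2$. This identifies $F(x^*)$ and proves criticality at the same time.

\section{Comparison with existing work}

\paragraph{Rates under the KL property.}
The combination of sufficient decrease, a subgradient bound and the KL inequality comes from \cite{AB09,ABS13}, and our proof of the rates keeps this outline. The rates for MAPG are due to \cite{LL15}. That proof, which \cite{CZAB23} follows, invokes the uniformized KL lemma of \cite{BST14}. It treats the sublinear rate by an integral comparison in two subcases, as do \cite{FGP15} and the more recent \cite{BMMN24}.

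The most concise treatment we know is that of Lewis and Tian \cite{LT23}. The ratio form \eqref{eq:rec} of the recursion appears there, and our last computation adapts their estimate for reciprocals to the power $1-2s$. For the power rate itself they use an induction with an unspecified constant. For critical points they use a finite cover of the limit set and a continuity hypothesis on the objective. Telescoping negative powers is classical \cite{Pol87}, and a scalar bound with the same leading constant as ours is \cite[Lemma 12]{WLZL20}.

\paragraph{The proximal gradient step.}
Viewing the step as exact minimization of the objective plus a penalty is the surrogate idea of \cite{DDD04}. The resulting inequality is a nonconvex relative of \cite[Theorem 10.16]{Bec17}. For globally smooth $f$, Pauwels \cite[Theorem 4]{Pau24} gives a short proof of a quadratic lower bound at limit points, which goes through the semicontinuity of the proximal map. We reach a bound of the same kind directly.

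\paragraph{Locally Lipschitz gradients.}
The works \cite{DT22,KM22,JKM23,YHL25} analyze proximal gradient methods under local smoothness. They rely on line searches and do not cover MAPG with a fixed stepsize, but several of them dispense with coercivity, which we do not. It is well known that local smoothness suffices once the iterates are known to be bounded; see the introduction of \cite{YHL25}. Cutoffs are a standard tool of analysis, and one is used in \cite[Lemma 12]{Ste26} to extend a smooth convex function from a ball. Here the choice of the constant $M$ lets the cutoff prove boundedness as well.

\paragraph{Comparison with the existing proof.}
The proof in \cite{CZAB23} is the only one we know of this theorem. It bounds $\nabla f$ and $g$ on $S$, estimates the length of a step, and enlarges $S$ to a convex set that contains every step. Lemma \ref{lem:flat} replaces these steps. It then proves convergence of $g$ along a subsequence and passes to the limit in a subgradient inclusion. The single line \eqref{eq:limit} replaces both. Lastly, it uses the uniformized KL lemma and the two subcases. We use one convergent subsequence and the line \eqref{eq:bern}. The price is that our stepsize threshold depends on the cutoff and may be smaller than the one constructed in \cite{CZAB23}. The theorem there asserts only that suitable stepsizes exist, so its statement is unaffected.

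\section{Optimization: Convergence of MAPG}

\subsection{Algorithm}

Algorithm \ref{alg} recalls the method of \cite{LL15}. The set $\prox_{\alpha g}(w)$ consists of the minimizers of $g+\frac1{2\alpha}\|\cdot-w\|^2$. It is nonempty when $g$ is proper, lower semicontinuous and bounded below, and any of its elements may be chosen.

\begin{algorithm}[ht]
\caption{MAPG}\label{alg}
\begin{algorithmic}
\STATE Given $x_0$ and $\alpha_x,\alpha_y>0$, set $z_1=x_1=x_0$, $t_0=0$, $t_1=1$.
\FOR{$k=1,2,\ldots$}
\STATE $y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1})$
\STATE $z_{k+1}\in\prox_{\alpha_yg}(y_k-\alpha_y\nabla f(y_k))$
\STATE $v_{k+1}\in\prox_{\alpha_xg}(x_k-\alpha_x\nabla f(x_k))$
\STATE $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$
\STATE $x_{k+1}=z_{k+1}$ if $F(z_{k+1})\le F(v_{k+1})$, and $x_{k+1}=v_{k+1}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{What the analysis uses.}
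We use only that, for $k\ge1$,
\begin{equation}\label{eq:scheme}
v_{k+1}\in\prox_{\alpha_xg}(x_k-\alpha_x\nabla f(x_k)),\qquad F(x_{k+1})\le F(v_{k+1}),
\end{equation}
where $F=+\infty$ outside $\dom g$. In particular, if the extrapolated point $y_k$ leaves the domain of $f$, then $z_{k+1}$ may be chosen arbitrarily.

\subsection{Convergence analysis}

The hypotheses of \cite{CZAB23} on the losses and the regularizer are as follows.

\begin{assumption}\label{as:l}
Each $l_i$ is differentiable, and its gradient is Lipschitz on bounded sets.
\end{assumption}

\begin{assumption}\label{as:r}
The possibly nonconvex function $r$ is proper and lower semicontinuous, and $\inf r>-\infty$.
\end{assumption}

\begin{assumption}\label{as:c}
Each sum $l_i+r$ is coercive.
\end{assumption}

Coercivity of $r$ itself is also assumed there, but we do not need it. We take $\lambda_2>0$ and $F(x_0)<\infty$. These conditions are implicit in \cite{CZAB23}, whose proof starts from the coercivity of $F$ and the boundedness of $\{F\le F(x_0)\}$. Appendix \ref{app:edge} discusses both.

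\begin{theorem}\label{thm:joint}
Let Assumptions \ref{as:l}--\ref{as:c} hold, with $\lambda_2>0$ and $F(x_0)<\infty$. For all sufficiently small $\alpha_x>0$ and all $\alpha_y>0$, Algorithm \ref{alg} applied to \eqref{eq:model} has the following properties.
\begin{itemize}
\item[(i)] The iterates $x_k$ stay in a compact set.
\item[(ii)] They have a limit point, and every limit point $x^*$ is critical for $F$.
\item[(iii)] If $F$ has the KL property with $\varphi(t)=\frac Cst^s$ at the limit points, then $F(x_k)\to F(x^*)$ in finitely many steps for $s=1$, linearly for $s\in[\frac12,1)$, and at rate $O(k^{-1/(1-2s)})$ for $s\in(0,\frac12)$.
\end{itemize}
\end{theorem}

\begin{proof}
Appendix \ref{app:proof} proves these statements for general $f$ and $g$, with explicit constants. Appendix \ref{app:verify} checks that \eqref{eq:model} meets the hypotheses used there.
\end{proof}

\begin{thebibliography}{BMMN24}

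\bibitem[AB09]{AB09}
H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Mathematical Programming}, 116:5--16, 2009.

\bibitem[ABS13]{ABS13}
H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[Bec17]{Bec17}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[BMMN24]{BMMN24}
G.~C. Bento, B.~S. Mordukhovich, T.~S. Mota, and Yu.~Nesterov. Convergence of descent optimization algorithms under Polyak--{\L}ojasiewicz--Kurdyka conditions. arXiv:2407.00812, 2024.

\bibitem[BST14]{BST14}
J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Mathematical Programming}, 146:459--494, 2014.

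\bibitem[CZAB23]{CZAB23}
Z.~Cheng, J.~Zhang, A.~Agrawal, and S.~Boyd. Joint graph learning and model fitting in Laplacian regularized stratified models. arXiv:2305.02573, 2023.

\bibitem[DDD04]{DDD04}
I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Communications on Pure and Applied Mathematics}, 57:1413--1457, 2004.

\bibitem[DT22]{DT22}
A.~De~Marchi and A.~Themelis. Proximal gradient algorithms under local Lipschitz gradient continuity: a convergence and robustness analysis of PANOC. arXiv:2112.13000, 2022.

\bibitem[FGP15]{FGP15}
P.~Frankel, G.~Garrigos, and J.~Peypouquet. Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates. \emph{Journal of Optimization Theory and Applications}, 165:874--900, 2015.

\bibitem[JKM23]{JKM23}
X.~Jia, C.~Kanzow, and P.~Mehlitz. Convergence analysis of the proximal gradient method in the presence of the Kurdyka--{\L}ojasiewicz property without global Lipschitz assumptions. \emph{SIAM Journal on Optimization}, 33:3038--3056, 2023.

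\bibitem[KM22]{KM22}
C.~Kanzow and P.~Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. \emph{Journal of Optimization Theory and Applications}, 195:624--646, 2022.

\bibitem[LL15]{LL15}
H.~Li and Z.~Lin. Accelerated proximal gradient methods for nonconvex programming. In \emph{Advances in Neural Information Processing Systems}, volume 28, 2015.

\bibitem[LT23]{LT23}
A.~S. Lewis and T.~Tian. The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208, 2023.

\bibitem[Pau24]{Pau24}
E.~Pauwels. A note on stationarity in constrained optimization. arXiv:2402.09831, 2024.

\bibitem[Pol87]{Pol87}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Ste26]{Ste26}
Stepsize-based acceleration of gradient descent with unknown smoothness constants. Preprint, arXiv:2612.49304.

\bibitem[TBB21]{TBB21}
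J.~Tuck, S.~Barratt, and S.~Boyd. A distributed method for fitting Laplacian regularized stratified models. \emph{Journal of Machine Learning Research}, 22(60):1--37, 2021.

\bibitem[WLZL20]{WLZL20}
C.-Y. Wei, C.-W. Lee, M.~Zhang, and H.~Luo. Linear last-iterate convergence in constrained saddle-point optimization. arXiv:2006.09517, 2020.

\bibitem[YHL25]{YHL25}
L.~Yang, J.~Hu, and T.~Liu. A nonmonotone extrapolated proximal gradient-subgradient algorithm beyond global Lipschitz gradient continuity. arXiv:2511.22011, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:joint}}\label{app:proof}

Let $F=f+g$ on $\reals^d$, with $F=+\infty$ outside $\dom g$. Fix a level $\ell\in\reals$ and assume the following.
\begin{itemize}
\item[A.1] $f$ has a locally Lipschitz gradient on an open set $U\supseteq\dom g$.
\item[A.2] $g$ is proper and lower semicontinuous, and $\inf g>-\infty$.
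\item[A.3] $S=\{x:F(x)\le\ell\}$ is compact.
\end{itemize}
The general theorem of \cite{CZAB23} is the case in which $U=\reals^d$, $F$ is coercive and $\ell=F(x_0)$.

\begin{lemma}\label{lem:flat}
There is a bounded function $h:\reals^d\to\reals$ with globally Lipschitz gradient such that $h=f$ on a neighborhood of $S$, and $h+g>\ell$ outside $S$.
\end{lemma}

\begin{proof}
Take a smooth $\chi:\reals^d\to[0,1]$ that equals $1$ near $S$ and has compact support in $U$ (mollify the characteristic function of a small neighborhood of $S$). Fix $M>\ell-\inf g$. Let $h=\chi f+(1-\chi)M$ on $U$, and $h=M$ elsewhere. Then $h$ is bounded, and $\nabla h=\chi\nabla f+(f-M)\nabla\chi$ is locally Lipschitz with compact support, hence Lipschitz. At a point outside $S$, either $g=+\infty$ or $h+g=\chi F+(1-\chi)(M+g)>\ell$.
\end{proof}

\begin{theorem}\label{thm:general}
Under A.1--A.3 there is an $L>0$ such that, for every $\alpha_x\in(0,1/L)$, all sequences that start at $x_1\in S$ and obey \eqref{eq:scheme} have the following properties.
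\begin{itemize}
\item[(i)] All $x_k$ and $v_k$ lie in $S$, and $\|v_{k+1}-x_k\|\to0$. The values $F(x_k)$ and $F(v_k)$ are nonincreasing and have a common finite limit $F^*$.
\item[(ii)] The sequence $\{x_k\}$ has a limit point. Every limit point $x^*$ is critical, and $F(x^*)=F^*$.
\item[(iii)] Suppose that $F$ has the KL property with $\varphi(t)=\frac Cst^s$ at each limit point. Put
\[
e_k=F(v_k)-F^*,\qquad d_1=\Big(\frac1{\alpha_x}+L\Big)^2\Big/\Big(\frac1{2\alpha_x}-\frac L2\Big).
\]
Then there is a $k_0$ such that the following hold for all $k>k_0$.
\begin{itemize}
\item[1.] For $s=1$, the method has terminated: $F(x_k)=F^*$, and $v_{k+1}=x_k$ is critical.
\item[2.] For $s\in[\frac12,1)$, \quad$\displaystyle F(x_k)-F^*\le\Big(\frac{d_1C^2}{1+d_1C^2}\Big)^{k-k_0}e_{k_0}$.
\item[3.] For $s\in(0,\frac12)$, \quad$\displaystyle F(x_k)-F^*\le\Big(\frac{2d_1C^2}{(1-2s)(k-k_0)}\Big)^{\frac1{1-2s}}$.
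\end{itemize}
In $d_1$, one may replace $L$ by any Lipschitz constant $L'<1/\alpha_x$ of $\nabla f$ on a neighborhood of $S$.
\end{itemize}
\end{theorem}

The last clause admits the smoothness constant used in \cite{CZAB23}. The third bound is stated there with $C/d_2$ in place of $2d_1C^2$, for a constant $d_2\le1/(2d_1C)$, so it follows from ours.

\begin{proof}
Take $h$ from Lemma \ref{lem:flat}, and let $L>0$ be a Lipschitz constant of $\nabla h$. The function $H=h+g$ is lower semicontinuous, bounded below, and equal to $F$ near $S$. Put $a=\frac1{2\alpha_x}-\frac L2>0$ and $b=\frac1{2\alpha_x}+\frac L2$, so that $d_1=4b^2/a$. Define
\[
D_k(u)=\frac1{2\alpha_x}\|u-x_k\|^2-\big[h(u)-h(x_k)-\langle\nabla h(x_k),u-x_k\rangle\big].
\]
The bracket vanishes at $x_k$, and its gradient has norm at most $L\|u-x_k\|$. Integrating along $[x_k,u]$ bounds its absolute value by $\frac L2\|u-x_k\|^2$. Thus
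\begin{equation}\label{eq:D}
a\|u-x_k\|^2\le D_k(u)\le b\|u-x_k\|^2,\qquad\|\nabla D_k(u)\|\le2b\|u-x_k\|.
\end{equation}
Suppose that $x_k\in S$. Then $\nabla h(x_k)=\nabla f(x_k)$, so $H(u)+D_k(u)$ differs by a constant from $g(u)+\frac1{2\alpha_x}\|u-x_k+\alpha_x\nabla f(x_k)\|^2$. Hence $v_{k+1}$ minimizes $H+D_k$, and
\begin{equation}\label{eq:key}
H(v_{k+1})+a\|v_{k+1}-x_k\|^2\le H(u)+b\|u-x_k\|^2\qquad\text{for all }u\in\reals^d.
\end{equation}

\medskip\noindent(i) Taking $u=x_k$ gives $H(v_{k+1})\le\ell$. So $v_{k+1}\in S$ by Lemma \ref{lem:flat}, and
\begin{equation}\label{eq:descent}
F(x_{k+1})\le F(v_{k+1})\le F(x_k)-a\|v_{k+1}-x_k\|^2.
\end{equation}
Thus $x_{k+1}\in S$, and by induction \eqref{eq:key} and \eqref{eq:descent} hold for all $k$. Since $F=H$ is bounded below on $S$, (i) follows.

\medskip\noindent(ii) Limit points exist and lie in $S$, by compactness. Let $x_k\to x^*$ along a subsequence. Lower semicontinuity and the limit of \eqref{eq:key} give
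\begin{equation}\label{eq:limit}
H(x^*)\le F^*\le H(u)+b\|u-x^*\|^2\qquad\text{for all }u\in\reals^d.
\end{equation}
So $x^*$ minimizes the right-hand side, with value $F^*$. As $H=F$ near $x^*$, we get $F(x^*)=F^*$, and $0\in\partial F(x^*)$ by \eqref{eq:fermat}.

\medskip\noindent(iii) Likewise $-\nabla D_k(v_{k+1})\in\partial F(v_{k+1})$ by \eqref{eq:fermat}. For $k\ge2$ we have $0\le F(x_k)-F^*\le e_k$, so \eqref{eq:D} and \eqref{eq:descent} give
\begin{equation}\label{eq:slope}
\dist(0,\partial F(v_{k+1}))^2\le\|\nabla D_k(v_{k+1})\|^2\le4b^2\|v_{k+1}-x_k\|^2\le d_1(e_k-e_{k+1}).
\end{equation}
If some $e_k$ is zero, so are all later ones, and all three claims hold by \eqref{eq:slope}. Assume then that every $e_k$ is positive. For all large $k$,
\begin{equation}\label{eq:klk}
Ce_k^{s-1}\dist(0,\partial F(v_k))\ge1.
\end{equation}
Otherwise a subsequence of the violating points $v_k$ would converge to some $x^*\in S$. By (i) and (ii), $x^*$ is a limit point of $\{x_k\}$ with $F(x^*)=F^*$, so the late terms of this subsequence would contradict \eqref{eq:kl}.

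Put $c=1/(d_1C^2)$ and $p=1-2s$. By \eqref{eq:slope} and \eqref{eq:klk}, there is a $k_0$ with $e_{k_0}\le1$ such that
\begin{equation}\label{eq:rec}
e_k\ge e_{k+1}(1+\tau_k),\qquad\tau_k=c\,e_{k+1}^p,\qquad\text{for all }k\ge k_0.
\end{equation}

\noindent\textbf{1. Case $s=1$.} Here \eqref{eq:rec} gives $e_k\ge c$, which contradicts $e_k\to0$. So some $e_k$ is zero.

\smallskip\noindent\textbf{2. Case $s\in[\frac12,1)$.} Here $p\le0$, so $\tau_k\ge c$ and $e_k\le(1+c)^{-(k-k_0)}e_{k_0}$.

\smallskip\noindent\textbf{3. Case $s\in(0,\frac12)$.} Here $0<p<1$, so we may enlarge $k_0$ until $\tau_k\le1$ for $k\ge k_0$. Then $1/(1+\tau_k)\le1-\tau_k/2$, and Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
e_k^{-p}\le e_{k+1}^{-p}(1-\tau_k/2)^p\le e_{k+1}^{-p}(1-p\tau_k/2)=e_{k+1}^{-p}-pc/2.
\end{equation}
Summing yields $e_k^{-p}\ge(k-k_0)pc/2$, which is the third bound.

\smallskip
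For the last clause, note that by (i) the segment $[x_k,v_{k+1}]$ eventually lies in any given neighborhood of $S$. For large $k$, the bounds \eqref{eq:D} at $u=v_{k+1}$ therefore hold with $L'$ in place of $L$. So do \eqref{eq:descent} and \eqref{eq:slope}, and the rest of the argument is unchanged.
\end{proof}

\section{Technical details}

\subsection{Verification of A.1--A.3 for the joint model}\label{app:verify}

We work in the space of pairs $(\Theta,W)$ with $W$ symmetric and of zero diagonal, under the Frobenius norm. In \cite{CZAB23} the gradient is taken in a larger matrix space. The steps are the same, because the proximal map there first projects its argument onto our space.

Let $U=\{(\Theta,W):\mu I+\mathcal G(W)\succ0\}$. The Laplacian of a nonnegative $W$ is positive semidefinite, so the open set $U$ contains the closed set $\{W\ge0\}\supseteq\dom g$. On $U$, the function $f$ is the sum of the losses and a $C^\infty$ function. This gives A.1, and Assumption \ref{as:r} gives A.2. It also follows that $F$ is lower semicontinuous.

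For $W\ge0$, the eigenvalues of $\mathcal G(W)$ are at most its trace $\|W\|_1$. Hence
\[
F(\Theta,W)\ge\sum_i(l_i+r)(\theta_i)+\Big[\lambda_2\Big(\frac{1-\eta}2\|W-W_0\|_F^2+\eta\|W\|_1\Big)-\lambda_1K\log(\mu+\|W\|_1)\Big].
\]
Each $l_i+r$ is coercive. So is the bracket, since its first term grows at least linearly when $\lambda_2>0$. These $K+1$ functions are lower semicontinuous, and thus also bounded below. Therefore $F$ is coercive, and A.3 holds at every level. Theorem \ref{thm:general} with $\ell=F(x_0)$ now gives Theorem \ref{thm:joint}.

\subsection{Remarks on the hypotheses}\label{app:edge}

These remarks are not used in the proofs above.

\paragraph{The case $\lambda_2=0<\lambda_1$.}
The conclusion can fail here. Take $K=2$, $l_i=0$ and $r=\|\cdot\|^2$. At a critical point $\Theta(2I+\mathcal G(W))=0$, so $\Theta=0$. But $F(0,W)=-\lambda_1\log(\mu(\mu+2W_{12}))$ has negative derivative at every $W_{12}\ge0$. So $F$ has no critical point.

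\paragraph{The case $\lambda_1=\lambda_2=0$.}
Here $F$ is not coercive, but the conclusion holds because no weight exceeds its initial value. To see this, let $x_k,y_k,z_k,v_k$ denote one fixed weight of the corresponding iterates. Since $\nabla_Wf\ge0$, we have $0\le v_{k+1}\le x_k$ and $0\le z_{k+1}\le\max(0,y_k)$. Put $q_k=(1-t_{k-1})x_{k-1}+t_{k-1}z_k$. Then $q_1=x_0$ and $y_k=(1-1/t_k)x_k+q_k/t_k$, whence $q_{k+1}\le\max(0,q_k)$. By induction all five sequences are at most $x_0$. Now add to $g$ the constraint that no weight exceeds its initial value by more than $1$. This is inactive near all iterates and limit points, and it makes $F$ coercive, so Theorem \ref{thm:general} applies.

\paragraph{Infeasible starting points.}
Suppose that $r$ is bounded on bounded subsets of its domain, as are norms, their powers and indicators of closed sets. Then Theorem \ref{thm:joint} holds for every $x_0\in U$. Indeed, fix $u\in\dom g$ and let $w=x_0-\alpha_x\nabla f(x_0)$. Then
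\[
\|v_2-w\|^2\le\|u-w\|^2+2\alpha_x(g(u)-\inf g).
\]
For $\alpha_x\le1$, the point $v_2$ thus lies in a fixed bounded subset of $\dom g$. So $F(x_2)\le F(v_2)\le\ell$ for a level $\ell$ independent of the stepsizes, and we apply Theorem \ref{thm:general} starting from $x_2$.

\paragraph{KL constants that depend on the point.}
If each limit point has its own pair $(C,s)$, then \eqref{eq:klk}, and with it (iii), holds with the pair $(j,1/j)$ for some integer $j$. Otherwise choose $k_j\ge j$ violating \eqref{eq:klk} for $(j,1/j)$, and pass to a subsequence along which $v_{k_j}$ converges. If $(C,s)$ is the pair at its limit, then $jt^{1/j-1}\ge Ct^{s-1}$ for $0<t\le1$ and large $j$, which contradicts \eqref{eq:kl}.

\end{document}
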